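# Sharp bounds for the sampled maximum of band-limited functions on SO(3)

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling over orientations replaces the maximum of a function on SO(3) by its maximum over a finite grid. Zhemchuzhnikov and Grudinin showed that, for a function of Wigner degree less than $L$ and 2-norm $C$, an Euler grid of linear size $K>8\pi L^{5/2}C/(\sqrt3\,\epsilon)$ gives an error below $\epsilon$. Here, we determine the size that is actually needed. The error is below $\epsilon$ whenever

$$K>K_0=\sqrt{A_LC/\epsilon},\qquad A_L=\pi\sqrt{\frac{L(L^2-1)(4L^2-1)(7L^2-9)}{2560}},$$

and for small $\epsilon$ every $K\le K_0-1$ fails. In particular, $A_L$ is the best possible constant for every $L\ge2$. The proof rests on an asymptotically exact formula for the worst-case error of an arbitrary sampling set. For small $\epsilon$, this formula also determines the least number of samples over all sets to within 10%, and it yields an explicit grid with at least 3.6 times fewer points than the Euler grid.

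## 1 Introduction

A pattern in volumetric data can appear in any orientation. To detect it, one correlates the data with all rotated copies of a filter and keeps the largest response. This operation occurs in invariant neural networks, in molecular docking, and in the alignment of tomograms.

When the filter has a finite expansion in spherical harmonics, the response is a band-limited function on SO(3). Its maximum is usually estimated on a finite set of rotations. The resulting error limits the invariance of the detector, while the size of the set determines the cost. The cost is cubic in the linear size of the grid, so the constant in an error bound matters as well as its order.

This paper gives the sharp worst-case bound for the grid used in ILPO-Net [1]. It also determines how much can be gained by choosing any other set of rotations.

## 2 Related Work

Zhemchuzhnikov and Grudinin [1, Theorem D.4] used a Lipschitz estimate to bound the error by $8\pi L^{5/2}C/(\sqrt3K)$. They also observed a decay of order $K^{-2}$ numerically. Two lines of research bear on this gap.

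The first one uses polynomial inequalities. Norming sets and the Dubiner distance give second-order bounds for grid optimization on the sphere and the torus, as shown by Vianello [2]. Related bounds appear in [3], and [4] is a recent survey. Kruse et al. [5] use Bernstein inequalities and quadratic bounds near a maximum on SO(3). These arguments already yield an error $O(CL^{7/2}K^{-2})$, as we recall in Section 4.1, so we do not claim this order as new. They use only the sample nearest to the maximizer, and they do not identify the worst-case error for a given 2-norm.

The second line constructs sets of rotations with a small covering radius. Karney [6] used body-centred cubic (bcc) grids, and Larsen and Schmidt [7] optimized coverings numerically. Our grid combines the bcc lattice with layers of flat tori, which were used for spherical codes in [8].

Several of our steps have Euclidean precedents. Second moments of barycentric weights govern the error of linear interpolation [9]. Our successive rounding is inspired by Babai's nearest-plane method [10] and by the covariance bound for the Gram–Schmidt walk [11]. The passage from best approximation to thin coverings follows Gruber [12].

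Our contributions are:

1. We prove an error bound for the Euler grid that holds for all $K$ and $L$ and has the optimal constant. For small $\epsilon$, it locates the least admissible $K$ to within one.
2. We express the worst-case error of any fine sampling set through $3\times3$ second-moment matrices, with a relative error tending to zero.
3. We determine the least number of samples to within 10%, uniformly in $L$, for small $\epsilon$.

## 3 Theory

### 3.1 Problem statement

Let $L\ge2$, and let $V_L$ be the real span of the entries of the real Wigner matrices $D^0,\dots,D^{L-1}$. As in [1], the norm $\|f\|_2$ refers to the Haar measure of mass $8\pi^2$. For a finite nonempty set $X\subset SO(3)$, the worst-case error is

$$E_L(X)=\sup\Big\{\max_{SO(3)}f-\max_Xf:\ f\in V_L,\ \|f\|_2=1\Big\}.$$

The distance between $x$ and $y$ is the rotation angle of $x^{-1}y$, and $\rho(X)$ denotes the covering radius of $X$. A ball of radius $\rho$ has measure $8\pi(\rho-\sin\rho)\le4\pi\rho^3/3$, so

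$$\rho(X)^3\ge6\pi/|X|.\tag{1}$$

Let $R_1,R_2,R_3$ be the rotations about the coordinate axes, and let $R(\alpha,\beta,\gamma)=R_3(\alpha)R_2(\beta)R_3(\gamma)$. Under an isometric identification of the quaternions with $\mathbb C^2$, this rotation has the unit quaternion

$$\Big(\cos\tfrac\beta2\,e^{i(\alpha+\gamma)/2},\ \sin\tfrac\beta2\,e^{i(\alpha-\gamma)/2}\Big).\tag{2}$$

The *Euler grid* $G_K$ of [1] consists of the $K^3$ rotations with $\alpha,\gamma\in\frac{2\pi}K\mathbb Z$ and $\beta\in\{\beta_1<\dots<\beta_K\}\subset(0,\pi)$. Here the $\cos\beta_j$ are the zeros of the Legendre polynomial $P_K$.

Throughout, $c,c',c_0,c_1,c_2$ and the constants implied by $O(\cdot)$ and $\asymp$ are positive and absolute. The value of $c$ may change between statements.

### 3.2 Method

For a rotation $x$ by an angle $\theta\in[0,\pi]$ about a unit vector $u$, put $w(x)=2\sin(\theta/2)\,u$. Up to sign, this is twice the imaginary part of its quaternion. Only the matrix $ww^T$ will matter. The second-moment matrices of random samples from $X$, seen from $x$, form the set

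$$\mathcal M_X(x)=\operatorname{conv}\{w(x^{-1}y)\,w(x^{-1}y)^T:\ y\in X\}.$$

We measure symmetric $3\times3$ matrices with the inner product

$$\langle M,M'\rangle_L=a\operatorname{tr}M\operatorname{tr}M'+b\operatorname{tr}(MM'),$$

where

$$a=\frac{\Pi_L(2L^2-1)}{1680\pi^2},\qquad b=\frac{\Pi_L(4L^2-9)}{1680\pi^2},\qquad\Pi_L=L(L^2-1)(4L^2-1).$$

Note that $a\le b\le2a$ and $a\asymp L^7$. For positive semidefinite $M$, the norm $\|M\|_L$ increases with each eigenvalue, and

$$\sqrt{a+b/3}\,\operatorname{tr}M\le\|M\|_L\le\sqrt{a+b}\,\operatorname{tr}M.\tag{3}$$

Finally, define

$$Q_L(X)=\max_{x\in SO(3)}\ \min_{M\in\mathcal M_X(x)}\|M\|_L.$$

The method has three steps:

1. **Reduction.** We show that $E_L(X)\le Q_L(X)/2$, with equality up to a factor $1-O(L^2\rho(X)^2)$ (Appendix A).
2. **Rounding.** We evaluate $Q_L(G_K)$ by rounding a rotation to the grid in three orthogonal directions (Appendix B).
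3. **Optimization.** We bound $Q_L$ from below for all sets, and from above for a bcc grid (Appendix C).

## 4 Results

### 4.1 The Euler grid

Our main result is Theorem B.4. It states that, for all $K\ge1$ and $L\ge2$,

$$\Big(1-\frac\pi{2K}-\frac{cL^2}{K^2}\Big)\frac{A_L}{K^2}\le E_L(G_K)\le\frac{A_L}{K^2},\tag{4}$$

where

$$A_L=\frac{\pi^2}2\big\|\operatorname{diag}(1,1,\tfrac14)\big\|_L=\pi\sqrt{\frac{\Pi_L(7L^2-9)}{2560}}<0.329\,L^{7/2}.\tag{5}$$

Hence every $K>K_0=\sqrt{A_LC/\epsilon}$ guarantees an error below $\epsilon$ for functions of norm $C$. Once $K_0\ge c'L^2$, no $K\le K_0-1$ does.

For comparison, a function in $V_L$ restricts to a trigonometric polynomial of degree at most $L-1$ on each geodesic. Bernstein's inequality bounds the error by $\frac12(L-1)^2\rho^2\|f\|_\infty$, and Cauchy–Schwarz gives $\|f\|_\infty^2\le\frac{4L^3-L}{24\pi^2}\|f\|_2^2$. Table 1 evaluates this bound with the asymptotic covering radius $\rho(G_K)\sim3\pi/(2K)$.

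| Bound | $L=2$ | $L=3$ | $L=5$ | $L\to\infty$ |
|---|---|---|---|---|
| Theorem D.4 of [1] | $82.1/K$ | $226/K$ | $811/K$ | $14.5L^{5/2}/K$ |
| Bernstein argument | $3.95/K^2$ | $29.6/K^2$ | $257/K^2$ | $1.44L^{7/2}/K^2$ |
| **Theorem B.4 (sharp)** | $2.57/K^2$ | $13.2/K^2$ | $87.2/K^2$ | $0.329L^{7/2}/K^2$ |

*Table 1: Bounds on $E_L(G_K)$, with constants rounded to three digits.*

For example, take $L=3$, $C=1$ and $\epsilon=0.01$. The theorem of [1] asks for $K=22620$, whereas $K=37$ suffices.

### 4.2 Arbitrary sampling sets

Let $N_L(\epsilon)$ be the least size of a set $X$ with $E_L(X)\le\epsilon$. Put

$$N_0=6\pi\Big(\frac{B_L}\epsilon\Big)^{3/2},\qquad B_L=\frac12\sqrt{a+\frac b3}=\frac1\pi\sqrt{\frac{\Pi_L(5L^2-6)}{10080}}.$$

Theorem C.3 shows that

$$1.43\,N_0\le N_L(\epsilon)\le1.57\,N_0\qquad\text{for }0<\epsilon\le c_0L^{3/2}.\tag{6}$$

The upper bound comes from an explicit grid. In contrast, for $C=1$ the Euler grid asymptotically needs

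$$K_0^3=\frac{\pi^2}{48}\Big(\frac{81a+33b}{a+b/3}\Big)^{3/4}N_0\ge5.78\,N_0$$

points. Theorem C.4 shows that the order $N_0\asymp L^{21/4}\epsilon^{-3/2}$ remains necessary when point values are replaced by arbitrary linear features.

## 5 Discussion and Conclusion

The worst-case error of orientation pooling depends on the directions of the samples around a maximizer as well as on their distances. A single $3\times3$ matrix captures this dependence for every bandwidth. It gives the optimal constant for the Euler grid and a nearly optimal replacement for that grid.

The upper bound in (4) is fully explicit. We have not computed the absolute constants $c,c',c_0$, which specify when the asymptotic statements take effect. The exact constant in (6) also remains open.

# Appendix

## A Sampling error of an arbitrary set

Put $\omega_l=(2l+1)/(8\pi^2)$, and let $\|\cdot\|_F$ be the Frobenius norm. By the orthogonality of Wigner matrices, each $f\in V_L$ can be written with real matrices $F_l$ as

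$$f=\sum_{l<L}\omega_l\operatorname{tr}(F_l^TD^l),\qquad\|f\|_2^2=\sum_{l<L}\omega_l\|F_l\|_F^2.$$

In degree $l$, the rotation by $\theta$ about $u$ is represented by $e^{i\theta J_u}$, where $J_v=v_1J_1+v_2J_2+v_3J_3$. The matrices $J_j$ are Hermitian and purely imaginary, and $\sum_jJ_j^2=l(l+1)I$. For a unit vector $u$, the matrix $J_u$ has unit eigenvectors $v_{l,m}$ with eigenvalues $m=-l,\dots,l$.

For symmetric $M$, define the real symmetric matrix $S_l(M)=\sum_{j,k}M_{jk}J_jJ_k$. In particular, $S_l(ww^T)=J_w^2$.

**Lemma A.1.** *Let $u$ be a unit vector. For $|m|<L$, put $\mu_m=\sum_{l=|m|}^{L-1}\omega_l\,v_{l,m}^*S_l(M)v_{l,m}$. Then*

$$\mu_m=\frac{L^2-m^2}{8\pi^2}\Big[m^2\,u^TMu+\frac{L^2-m^2-1}4\,(\operatorname{tr}M-u^TMu)\Big].\tag{7}$$

*Moreover, for all symmetric $M'$,*

$$\sum_{|m|<L}m^2\mu_m=\langle M,uu^T\rangle_L,\qquad\sum_{l<L}\omega_l\operatorname{tr}\big(S_l(M)S_l(M')\big)=\langle M,M'\rangle_L.\tag{8}$$

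*Proof.* We have $D^l(x)S_l(M)D^l(x)^{-1}=S_l(xMx^T)$. Thus $v_{l,m}^*S_l(M)v_{l,m}$ is unchanged when $M$ is averaged over the rotations about $u$. The average is

$$(u^TMu)\,uu^T+\tfrac12(\operatorname{tr}M-u^TMu)(I-uu^T).$$

Therefore

$$v_{l,m}^*S_l(M)v_{l,m}=m^2\,u^TMu+\tfrac12\big(l(l+1)-m^2\big)(\operatorname{tr}M-u^TMu).$$

Now (7) follows from $\sum_{l<n}(2l+1)=n^2$ and $\sum_{l<n}(2l+1)l(l+1)=n^2(n^2-1)/2$.

The formulas for power sums give

$$\frac14\sum_{|m|<L}m^2(L^2-m^2)(L^2-m^2-1)=8\pi^2a,\qquad\sum_{|m|<L}m^4(L^2-m^2)=8\pi^2(a+b).$$

This proves the first identity in (8), which is the second identity for $M'=uu^T$. These matrices span all symmetric matrices. ∎

**Lemma A.2.** *If $f\in V_L$ attains its maximum at $x$, and $M\in\mathcal M_X(x)$, then*

$$f(x)-\max_Xf\le\tfrac12\|M\|_L\|f\|_2.$$

*Proof.* After a left translation, we may assume that $x=I$. Write $M=\sum_yp_yw_yw_y^T$, where $p$ is a probability vector on $X$ and $w_y=w(y)$. Let $\theta_y$ and $u_y$ be the angle and the axis of $y$.

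The sequence $g(m)=1+im\sin\theta-e^{im\theta}$ has $g(0)=0$ and $g(\pm1)=1-\cos\theta$. Its second differences have modulus $2(1-\cos\theta)$. Summing twice gives $|g(m)|\le m^2(1-\cos\theta)$ for all integers $m$. Since $|w_y|^2=2(1-\cos\theta_y)$, diagonalizing $J_{u_y}$ yields

$$I+i\sin\theta_y\,J_{u_y}-D^l(y)=\tfrac12J_{w_y}U_yJ_{w_y},\qquad\|U_y\|_{\rm op}\le1.$$

Let $T_l$ be the average of these matrices with the weights $p_y$. Stack the matrices $\sqrt{p_y}J_{w_y}$ into a block column $W$, and let $U$ be block diagonal with blocks $U_y$. Then $2T_l=W^*UW$ and $W^*W=S_l(M)$. By Cauchy–Schwarz,

$$4\|T_l\|_F^2=\operatorname{tr}\big(U^*WW^*U\cdot WW^*\big)\le\|WW^*\|_F^2=\|S_l(M)\|_F^2.$$

The gradient of $f$ vanishes at $I$, so $\sum_l\omega_l\operatorname{tr}(F_l^T\,iJ_u)=0$ for every $u$. Hence

$$f(I)-\max_Xf\le f(I)-\sum_yp_yf(y)=\sum_l\omega_l\operatorname{tr}(F_l^TT_l)\le\tfrac12\|f\|_2\|M\|_L,$$

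where the last step uses Cauchy–Schwarz and (8). ∎

**Lemma A.3.** *Let $M\ne0$ be positive semidefinite, and put*

$$f_M=\|M\|_L^{-1}\sum_{l<L}\omega_l\operatorname{tr}\big(S_l(M)D^l\big).$$

*Then $\|f_M\|_2=1$. If $y$ has angle $\theta$ and $w=w(y)$, then*

$$f_M(I)-f_M(y)\ge\Big(1-\frac{L^2\theta^2}{12}\Big)\frac{\langle M,ww^T\rangle_L}{2\|M\|_L}\qquad\text{for }L\theta\le1,\tag{9}$$

$$f_M(I)-f_M(y)\ge c_1L^{7/2}\min(\theta^2,L^{-2})\qquad\text{for all }\theta.\tag{10}$$

*Proof.* The norm is given by (8). Let $u$ be the axis of $y$. By (7), we have $\mu_m=\mu_{-m}\ge0$. Taking traces in the bases $v_{l,m}$ gives

$$f_M(I)-f_M(y)=\|M\|_L^{-1}\sum_{|m|<L}\mu_m(1-\cos m\theta).$$

Inequality (9) follows from (8), from $\theta\ge|w|$, and from $1-\cos t\ge\frac{t^2}2(1-\frac{t^2}{12})$.

To prove (10), put $n=L-1$. If $n\theta\le\pi$, then $1-\cos m\theta\ge2m^2\theta^2/\pi^2$. By (8) and (3), the difference is at least $2\theta^2a/(\pi^2\sqrt{a+b})$, as required.

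If $n\theta>\pi$, then

$$\sum_{m=1}^n\cos m\theta\le\frac1{2\sin(\theta/2)}\le\frac\pi{2\theta}\le\frac n2,\qquad\text{so}\qquad\sum_{m=1}^n(1-\cos m\theta)\ge\frac L4.$$

At most $L/16$ of these indices satisfy $\min(m,L-m)\le L/32$, and they contribute at most $L/8$. For all other indices, (7) gives $\mu_m\ge cL^4\operatorname{tr}M$. By (3), the difference is at least $cL^5/(8\sqrt{a+b})\asymp L^{3/2}$. ∎

**Theorem A.4.** *Every finite nonempty set $X$, with $\rho=\rho(X)$, satisfies*

$$\tfrac12(1-cL^2\rho^2)\,Q_L(X)\le E_L(X)\le\tfrac12Q_L(X)\tag{11}$$

*and*

$$E_L(X)\ge c_1L^{7/2}\min(\rho^2,L^{-2}).\tag{12}$$

*Proof.* The upper bound is Lemma A.2. For (12), translate any $f_M$ to a point at distance $\rho$ from $X$ and use (10).

For the remaining bound, choose $x$ and $M$ that attain $Q=Q_L(X)>0$, and translate so that $x=I$. The matrix $M$ has the least norm in the convex set $\mathcal M_X(I)$. Hence

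$$\langle M,w(y)w(y)^T\rangle_L\ge\|M\|_L^2=Q^2\qquad\text{for all }y\in X.$$

Using the nearest sample shows that $Q\le\sqrt{a+b}\,\rho^2$. Fix an absolute $\lambda$ with $c_1\lambda^2L^{7/2}\ge\frac12\sqrt{a+b}$, and take $c=\lambda^2$. We may assume $\lambda L\rho\le1$, since otherwise the claim is trivial.

If $y\in X$ has angle at least $\lambda\rho$, then (10) gives $f_M(I)-f_M(y)\ge Q/2$. Otherwise, (9) gives $f_M(I)-f_M(y)\ge(1-\lambda^2L^2\rho^2/12)\,Q/2$. ∎

## B Sharp bound for the Euler grid

Put $\sigma=\pi/K$ and $\eta=\pi/(2K+1)<\sigma/2$.

**Lemma B.1.** *The nodes $\beta_j$ are symmetric about $\pi/2$, and they satisfy $\beta_1\le2\eta$ and $\beta_{j+1}-\beta_j\le2\eta$. Consecutive nodes in $[\pi/4,3\pi/4]$ differ by $2\eta+O(\sigma^3)$.*

*Proof.* The symmetry follows from the parity of $P_K$. The function $v(\beta)=\sqrt{\sin\beta}\,P_K(\cos\beta)$ satisfies [13, Section 4.24]

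$$v''+\Big((K+\tfrac12)^2+\frac1{4\sin^2\beta}\Big)v=0.$$

The coefficient exceeds $(K+\frac12)^2$ on $(0,\pi)$, and it is at most $(K+\frac12)^2+\frac12$ on $[\pi/4,3\pi/4]$. Sturm's comparison theorem gives the remaining claims. ∎

**Lemma B.2.** *For every $K\ge1$ and every $x$, some $M\in\mathcal M_{G_K}(x)$ has eigenvalues bounded by $\sigma^2$, $\sigma^2$ and $\eta^2$, respectively.*

*Proof.* For $K=1$, it suffices to note that $|w|^2\le4<\sigma^2$. Let $K\ge2$, so that $\sigma\le\pi/2$.

*Rounding one angle.* Suppose that $t_-\le0\le t_+$ and $t_+-t_-\le2d\le\pi$. The chord from $e^{it_-}$ to $e^{it_+}$ meets the segment $[0,1]$, and all its points have modulus at least $\cos d$. Hence there is a random variable $t\in\{t_-,t_+\}$ with

$$\mathbb E\sin t=0,\qquad\mathbb E\sin^2(t/2)\le\sin^2(d/2).\tag{13}$$

*Choosing a meridian.* The grid is invariant under left multiplication by $R_3(2\sigma)$. We may therefore assume that $n=xe_3$ has longitude in $[-\sigma,\sigma]$. Then

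$$n=(\cos\theta\sin\varphi,\,-\sin\theta,\,\cos\theta\cos\varphi),\qquad|\theta|\le\sigma,\quad0\le\varphi\le\pi,$$

and $x=R_2(\varphi)R_1(\theta)R_3(\gamma_0)$ for some $\gamma_0$. A fixed conjugation does not change the eigenvalues of $M$. Up to conjugation by $R_3(\gamma_0)$, the rotation $x^{-1}R(0,\beta,\gamma)$ has the quaternion

$$e^{-\mathbf i\theta/2}e^{\mathbf j\delta/2}e^{\mathbf kt/2},\qquad\delta=\beta-\varphi,\quad t=\gamma-\gamma_0.\tag{14}$$

*The case $\beta_1\le\varphi\le\beta_K$.* Choose grid angles $\beta$ and $\gamma$ independently, so that $\delta$ satisfies (13) with $d=\eta$ and $t$ satisfies it with $d=\sigma$. Put

$$s_1=\sin^2\tfrac\theta2,\qquad s_2=\mathbb E\sin^2\tfrac\delta2,\qquad s_3=\mathbb E\sin^2\tfrac t2.$$

All three numbers are at most $s=\sin^2(\sigma/2)\le\frac12$, and $4s_2\le\eta^2$. We have

$$e^{\mathbf j\delta/2}e^{\mathbf kt/2}=\cos\tfrac\delta2\cos\tfrac t2+\mathbf i\sin\tfrac\delta2\sin\tfrac t2+\mathbf j\sin\tfrac\delta2\cos\tfrac t2+\mathbf k\cos\tfrac\delta2\sin\tfrac t2.$$

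By independence and (13), the product of any two distinct coefficients has mean zero. Left multiplication by $e^{-\mathbf i\theta/2}$ rotates each of the planes $\operatorname{span}(1,\mathbf i)$ and $\operatorname{span}(\mathbf j,\mathbf k)$. It follows that $M/4=\frac14\mathbb E\,ww^T$ has the eigenvalues

$$s_1(1-s_2)(1-s_3)+(1-s_1)s_2s_3,\qquad s_3(1-s_2),\qquad s_2(1-s_3).$$

The first one equals $s_1(1-s_2-s_3)+s_2s_3$, which is at most $s(1-s_2-s_3)+ss_3\le s$. Since $4s\le\sigma^2$, the claim follows.

*The polar case.* Suppose that $\varphi<\beta_1$. The case $\varphi>\beta_K$ is symmetric. Put $n'=(\sin\beta_1,0,\cos\beta_1)$, and write $(n_1,0,n_3)=pn'+qe_3$ with $p,q\ge0$.

The bound on the longitude gives $|n_2|\cos\sigma\le n_1\sin\sigma\le p\sin\sigma$. The triangle inequality gives $1\le q+\sqrt{p^2+n_2^2}$. Multiplying by $\cos\sigma$ and using $\beta_1\le\sigma$, we obtain

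$$\cos\sigma\le q\cos\sigma+p\le q\cos\beta_1+p=n\cdot n'.$$

Thus $x^{-1}R(0,\beta_1,0)$ moves $e_3$ through an angle $\theta'\le\sigma$, and so it has the form $R_3(\psi)R_1(-\theta')R_3(\psi')$. Up to a fixed conjugation, $x^{-1}R(0,\beta_1,\gamma)$ has the quaternion (14) with $\theta=\theta'$, $\delta=0$ and $t=\gamma+\psi+\psi'$. The preceding computation applies with $s_2=0$. ∎

**Lemma B.3.** *Uniformly in $L$,*

$$\tfrac12Q_L(G_K)\ge\Big(1-\frac\pi{2K}-O(K^{-2})\Big)\frac{A_L}{K^2}.$$

*Proof.* We may assume that $K$ is large. Put $M_0=\operatorname{diag}(1,1,\frac14)$, $p=\frac94a+b$, and $\nu=\frac{9a+b}{9a+4b}\in[\frac12,1]$. Then

$$\langle M_0,ww^T\rangle_L=p\,g(w),\qquad g(w)=w_1^2+w_2^2+\nu w_3^2,\qquad\|M_0\|_L^2=p\,(2+\nu/4).$$

Take $x=R(\sigma,\beta_0,\sigma)$, where

$$\beta_0=\frac\pi2\quad(K\text{ even}),\qquad\beta_0=\frac\pi2-\eta+\frac{2-\nu}{2\nu}\sigma^2\quad(K\text{ odd}).$$

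Each grid point has the form $y=R(\sigma+s,\beta,\sigma+t)$, where $s,t\in[-\pi,\pi]$ are odd multiples of $\sigma$. Put $\delta=\beta-\beta_0$. Up to sign and a fixed isometry, $w(x^{-1}y)$ is twice the component of the quaternion of $R(s,\beta,t)$ orthogonal to that of $R(0,\beta_0,0)$. By (2), its coordinates in a fixed orthonormal basis are

$$w_1=2\cos\tfrac\beta2\sin\tfrac{s+t}2,\qquad w_2=2\sin\tfrac\beta2\sin\tfrac{s-t}2,$$

$$w_3=2\sin\tfrac\delta2\cos\tfrac s2\cos\tfrac t2+2\sin\tfrac{\beta+\beta_0}2\sin\tfrac s2\sin\tfrac t2.$$

We claim that every grid point satisfies

$$g(w)\ge2\sigma^2+\nu\eta^2-2\eta\sigma^2-O(\sigma^4).\tag{15}$$

This is clear if $|w|\ge3\sigma$. Otherwise $s,t,\delta=O(\sigma)$, because Euler angles are regular coordinates near $\beta=\pi/2$. Expanding gives

$$g(w)=s^2+t^2+\nu\delta^2+st\,(2\cos\beta+\nu\delta)+O(\sigma^4).$$

It suffices to consider $|s|=|t|=\sigma$ with $\beta$ one of the two nodes adjacent to $\beta_0$. Indeed, by Lemma B.1, at all other points the first three terms exceed $2\sigma^2+\nu\eta^2$ by a fixed multiple of $\sigma^2$, while the fourth is $O(\sigma^3)$. For the remaining points, Lemma B.1 gives the following values up to $O(\sigma^4)$.

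| Case | $\nu\delta^2$ | $\sigma^2\lvert2\cos\beta+\nu\delta\rvert$ |
|---|---|---|
| $K$ even, $\beta=\frac\pi2\pm\eta+O(\sigma^3)$ | $\nu\eta^2$ | $(2-\nu)\eta\sigma^2$ |
| $K$ odd, $\beta=\frac\pi2$ | $\nu\eta^2-(2-\nu)\eta\sigma^2$ | $\nu\eta\sigma^2$ |
| $K$ odd, $\beta=\frac\pi2-2\eta+O(\sigma^3)$ | $\nu\eta^2+(2-\nu)\eta\sigma^2$ | $(4-\nu)\eta\sigma^2$ |

Each row gives (15).

Since $\eta\le\frac\pi{2K}$ and $\eta^2\ge\frac{\sigma^2}4(1-\frac1K)$, inequality (15) implies

$$\langle M_0,M\rangle_L\ge\sigma^2\|M_0\|_L^2\Big(1-\frac\pi{2K}-O(K^{-2})\Big)\qquad\text{for all }M\in\mathcal M_{G_K}(x).$$

Cauchy–Schwarz and (5) finish the proof. ∎

**Theorem B.4.** *The bounds (4) hold for all $L\ge2$ and $K\ge1$. For $C,\epsilon>0$, put $K_0=\sqrt{A_LC/\epsilon}$.*

1. *If $K>K_0$, then every $f\in V_L$ with $\|f\|_2=C$ satisfies $\max f-\max_{G_K}f<\epsilon$.*
2. *If $K_0\ge c'L^2$ and $K\le K_0-1$, then some $f\in V_L$ with $\|f\|_2=C$ satisfies $\max f-\max_{G_K}f>\epsilon$.*

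*Proof.* Lemma B.2 gives $Q_L(G_K)\le\sigma^2\|\operatorname{diag}(1,1,\frac14)\|_L=2A_L/K^2$. By (11), this proves the upper bound in (4), and hence part 1.

Taking traces in Lemma B.2 shows that $\rho(G_K)=O(1/K)$. The lower bound in (4) then follows from (11) and Lemma B.3.

For part 2, suppose that $E_L(G_K)\le\epsilon/C=A_L/K_0^2$. We must show that $K>K_0-1$. By (1), we have $\rho(G_K)\ge1/K$, so (12) gives $\max(K,L)\ge c_2K_0$. If $c'$ is large enough, this forces $K\ge c_2c'L^2$. It also ensures that $K\ge12$ and $cL^2/K\le0.1$, where $c$ is the constant in (4). Consequently,

$$\frac{A_L}{K_0^2}\ge E_L(G_K)\ge\Big(1-\frac{1.7}K\Big)\frac{A_L}{K^2}>\frac{A_L}{(K+1)^2}.$$

Thus $K+1>K_0$. ∎

## C Least number of samples

Put $\kappa=192/175$, and let $\Delta\subset\mathbb R^3$ be the tetrahedron with vertices $(\pm2,0,1)$ and $(0,\pm2,-1)$. The Delaunay tetrahedra of the bcc lattice $\Lambda=\mathbb Z^3\cup(\mathbb Z^3+(\frac12,\frac12,\frac12))$ tile $\mathbb R^3$. They have their vertices in $\Lambda$ and are congruent to $\frac14\Delta$ [14].

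**Lemma C.1.** *For every $\xi\in\Delta$, there is a random vertex $v$ of $\Delta$ such that $M=\mathbb E(v-\xi)(v-\xi)^T$ satisfies $\|M\|_L\le10\sqrt\kappa\,B_L$.*

*Proof.* It suffices to achieve

$$\operatorname{tr}M\le5,\qquad H:=(\operatorname{tr}M)^2+2\operatorname{tr}(M^2)\le\tfrac{320}7=\tfrac{125}3\kappa.$$

Indeed, since $b\le2a$, we then have

$$\|M\|_L^2=(a-\tfrac b2)(\operatorname{tr}M)^2+\tfrac b2H\le25\kappa\,(a+\tfrac b3)=100\kappa B_L^2.$$

In this proof, write $\xi=(x,y,z)$, so that $|x|\le1+z$ and $|y|\le1-z$. By symmetry, assume that $0\le z\le1$. If $|x|\ge1$, one of the vertices $(\pm2,0,1)$ is at squared distance at most $3$ from $\xi$. Choosing it gives $\operatorname{tr}M\le3$ and $H\le27$.

If $|x|<1$, put $\zeta=5z/7$. Give $(\pm2,0,1)$ the probabilities $(1+\zeta\pm x)/4$, and give $(0,\pm2,-1)$ the probabilities $(1-\zeta\pm y)/4$. Then

$$M=\begin{pmatrix}2(1+\zeta)-x^2&-xy&x(1-\zeta)\\-xy&2(1-\zeta)-y^2&-y(1+\zeta)\\x(1-\zeta)&-y(1+\zeta)&1-\frac37z^2\end{pmatrix}.$$

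Thus $\operatorname{tr}M\le5$, and expansion gives

$$H=43+\frac{106z^2+27z^4}{49}+x^2\Big(3x^2+6y^2-14-\frac{80z}7+\frac{142z^2}{49}\Big)+y^2\Big(3y^2-14+\frac{80z}7+\frac{142z^2}{49}\Big).$$

The first bracket is negative. In the second bracket, replace $y^2$ by its upper bound $(1-z)^2$. The result is convex in $z$, with values $-11$ at $z=0$ and $16/49$ at $z=1$. Hence the last term is at most $y^2\le1-z^2$, and

$$H\le43+\tfrac{19}7z^2+1-z^2\le\tfrac{320}7.\qquad∎$$

We now define the grid. For small $h>0$, put $n=\lceil h^{-1/2}\rceil$ and $k=\lceil\pi/(nh)\rceil$. For $j=1,\dots,n$, put

$$p_j=\Big\lceil\frac{2\pi}h\cos\frac{(j-1)\pi}{2n}\Big\rceil,\qquad q_j=\Big\lceil\frac{2\pi}h\sin\frac{j\pi}{2n}\Big\rceil.$$

Define $\Psi_j(\xi)=R(\alpha,\beta,\gamma)$ by

$$\alpha+\gamma=\frac{2\pi\xi_1}{p_j},\qquad\alpha-\gamma=\frac{2\pi\xi_2}{q_j},\qquad\beta=\frac\pi n\Big(j-1+\frac{\xi_3}k\Big).$$

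The grid is

$$X_h=\{\Psi_j(\xi):\ 1\le j\le n,\ \xi\in\Lambda,\ -1\le\xi_3\le k+1\}.$$

**Lemma C.2.** *As $h\to0$, uniformly in $L$,*

$$|X_h|\le(1+o(1))\frac{16\pi^2}{h^3},\qquad E_L(X_h)\le(1+o(1))\frac{5\sqrt\kappa}{16}B_Lh^2.$$

*Proof.* The numbers $p_j,q_j,k$ are all at least $ch^{-1/2}$. The map $\Psi_j$ has the periods $(p_j,\pm q_j,0)$, so each of the $2k+5$ lattice layers gives at most $2p_jq_j$ rotations. Summing over $j$ gives

$$|X_h|\le(1+o(1))\frac{16\pi^2}{h^3}\int_0^\pi\cos\frac\beta2\sin\frac\beta2\,d\beta,$$

and the integral equals $1$.

Every rotation has the form $x=\Psi_j(\xi)$ with $0\le\xi_3\le k$. Let $\Phi(\xi)$ be twice its quaternion (2). The three partial derivatives of $\Phi$ at $\xi$ are orthogonal, with lengths

$$\frac{2\pi\cos(\beta/2)}{p_j},\qquad\frac{2\pi\sin(\beta/2)}{q_j},\qquad\frac\pi{nk}.$$

Each length is at most $h$. On the enlarged slab $-1\le\xi_3\le k+1$, the first derivatives are $O(h)$. The second derivatives are $O(h/p_j+h/q_j+h^2)=O(h^{3/2})$. Hence, for $|\xi'-\xi|\le1$ and up to sign,

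$$w\big(x^{-1}\Psi_j(\xi')\big)=hT(\xi'-\xi)+O(h^{3/2}),$$

where $T$ is a linear map independent of $\xi'$ with $\|T\|_{\rm op}\le1$.

Apply Lemma C.1, scaled by $\frac14$, to a Delaunay tetrahedron containing $\xi$. This tetrahedron has diameter $1$, so $\Psi_j$ maps its vertices into $X_h$. We obtain an element

$$\frac{h^2}{16}TMT^T+O(h^{5/2})$$

of $\mathcal M_{X_h}(x)$, with $\|M\|_L\le10\sqrt\kappa B_L$. Passing from $M$ to $TMT^T$ increases neither the trace nor the Frobenius norm. The upper bound in (11) completes the proof. ∎

**Theorem C.3.** *There is an absolute $c_0>0$ such that (6) holds for all $L\ge2$. A grid $X_h$ satisfies the upper bound.*

*Proof.* Put $r=\sqrt{\epsilon/B_L}$, so that $N_0=6\pi/r^3$ and $L^2r^2\asymp\epsilon/L^{3/2}$. Below, $o(1)$ refers to $\epsilon/L^{3/2}\to0$, uniformly in $L$.

By Lemma C.2, we have $E_L(X_h)\le\epsilon$ for some $h$ with $h^2=(1-o(1))\,16r^2/(5\sqrt\kappa)$. For this $h$,

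$$\frac{|X_h|}{N_0}\le\frac{5\sqrt5\,\pi}{24}\kappa^{3/4}+o(1)=1.5688\ldots+o(1).$$

Conversely, let $E_L(X)\le\epsilon$ and $\rho=\rho(X)$. By (12), we have $L\rho=o(1)$. At a point $x$ at distance $\rho$ from $X$, every $M\in\mathcal M_X(x)$ has trace at least $4\sin^2(\rho/2)$. Therefore (3) and (11) give $\epsilon\ge(1-o(1))B_L\rho^2$, that is, $\rho\le(1+o(1))r$.

The Coxeter–Few–Rogers theorem [15] states that every covering of $\mathbb R^3$ by equal balls has density at least

$$\tau=\frac{3\sqrt3}2\Big(3\arccos\frac13-\pi\Big)>1.43.$$

To transfer it to SO(3), fix $\delta>0$. Choose finitely many disjoint closed coordinate cubes that fill all but a fraction $\delta$ of the measure, inside charts that distort distances by a factor of at most $1+\delta$. For small $\rho$, no ball of radius $\rho$ meets two cubes, and a ball that meets a cube lies in its chart.

The balls centred in $X$ thus give a covering of each cube by Euclidean balls of radius $(1+\delta)\rho$. Repeating this covering periodically covers $\mathbb R^3$, so its density is at least $\tau$. Summing over the cubes, and recalling that $\delta$ is arbitrary, we find

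$$|X|\cdot\tfrac43\pi\rho^3\ge(\tau-o(1))\,8\pi^2.$$

Hence $|X|\ge(\tau-o(1))N_0$. A sufficiently small $c_0$ gives both inequalities in (6). ∎

**Theorem C.4.** *Let $0<\epsilon\le c_0L^{3/2}$, with $c_0$ sufficiently small. Suppose that linear functionals $\ell_1,\dots,\ell_N$ on $V_L$ satisfy*

$$\Big|\max_i\ell_i(f)-\max_{SO(3)}f\Big|\le\epsilon\|f\|_2\qquad\text{for all }f\in V_L.$$

*Then $N\ge cN_0$.*

*Proof.* Fix a function $f_M$ from Lemma A.3. Put $f_x(y)=f_M(x^{-1}y)$ and $P=f_M(I)=\max f_x$. For each $x$, choose an index $i(x)$ with $\ell_{i(x)}(f_x)\ge P-\epsilon$.

Suppose that $i(x)=i(x')$, and let $d$ be the distance between $x$ and $x'$. The hypothesis, applied to $f_x+f_{x'}$, gives $\max(f_x+f_{x'})\ge2P-4\epsilon$. Every rotation is at distance at least $d/2$ from $x$ or from $x'$, so (10) implies

$$c_1L^{7/2}\min(d^2/4,L^{-2})\le4\epsilon.$$

If $c_0<c_1/4$, this yields $d=O(\sqrt{\epsilon/B_L})$.

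Now choose one rotation $x$ for each index that occurs. These rotations form a set of size at most $N$ with covering radius $O(\sqrt{\epsilon/B_L})$. Inequality (1) gives $N\ge cN_0$. ∎
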